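# The Attainable Convergence Rates of the Barzilai and Borwein Gradient Method

Claude

*Autonomous unpublished manuscript*

## Abstract

Raydan proved that the Barzilai and Borwein method converges on every strictly convex quadratic, and studied numerically how its R-order depends on the spectrum. We determine which R-orders can occur. In every finite dimension, if the method does not terminate, then $E_k=-\log\|e_k\|$, where $e_k$ is the error, satisfies $E_{k+j}\le C\,2^{j/2}E_k$ for all large $k$ and all $j\ge0$. Hence the R-order never exceeds $\sqrt2$.

For the converse, fix any positive definite Hessian with at least three distinct eigenvalues. Take any increasing curve that respects this growth limit and stays a mild, explicit distance from both stagnation and the limit. We construct a special starting point for which $E_k$ follows the curve up to constant factors and no eigencomponent ever vanishes. Every R-order in $[1,\sqrt2]$ therefore occurs on every such matrix. It also follows that the exponent $\sqrt k$ in Gu's recent three-dimensional estimate $\exp(-\exp(c\sqrt k))$ cannot be improved.

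For two eigenvalues, we show that the (3,2)-step Q-quadratic rate stated in Raydan's thesis fails for every nonterminating sequence.

## Chapter 1. Introduction

We study how fast the Barzilai and Borwein gradient method [1] can converge, in exact arithmetic, on the problem

$$\min_x\ f(x)=\tfrac12(x-x_*)^tA(x-x_*),$$

where $A$ is a symmetric positive definite (SPD) matrix. We write $e_k=x_*-x_k$ and $E_k=-\log\|e_k\|_2$. As in Raydan's thesis [10], the R-order of a nonterminating sequence is $\liminf E_k^{1/k}$.

Raydan [10] proved convergence in every dimension. For two distinct eigenvalues he stated a (3,2)-step Q-quadratic rate and an exact R-order of $\sqrt[5]4$. His experiments suggested that the R-order falls towards 1 as eigenvalues are added, and that it benefits from clustering and good conditioning.

The slow end of the scale is now well understood. Dai and Liao [4] proved R-linear convergence, Li and Sun [8] gave an explicit factor, and Yang and Yuan [11] found the sharp one. Li, Jiang and Hong [7] constructed open sets of problems, in each dimension above three, on which convergence is only linear.

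Less is known about the fast end. With two eigenvalues the iteration reduces to a linear recurrence, which gives the order $\sqrt2$ [1, 2]. Dai and Fletcher [3] used a simplified model to predict superlinear convergence in dimension three. The closest work to ours is by Gu [6]. He treats dimension three, with unequally spaced eigenvalues, nonzero initial components and an exact first line search. He proves that the error either has a geometric lower bound or is eventually at most $\exp(-\exp(c\sqrt k))$. These results do not limit the speed of the method beyond two eigenvalues, and they do not say which superlinear rates occur.

In the present work we prove that $\sqrt2$ is the largest R-order of a nonterminating sequence in any finite dimension. We also prove that every order in $[1,\sqrt2]$ occurs on every matrix with three or more distinct eigenvalues, with all components present at every iteration. The form of the latter question is borrowed from the work of Greenbaum, Pták and Strakoš [5] on GMRES, although here the matrix is given and only the starting point is chosen. Our starting points are special, and we make no claim about random ones.

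In Chapter 2, we write the method in logarithmic coordinates.

In Chapter 3, we prove the lower bound on the error.

In Chapter 4, we apply it to two eigenvalues and correct the rate statements of [10].

In Chapter 5, we construct sequences with prescribed convergence curves.

In Chapter 6, we list some questions that remain.

## Chapter 2. The Method in Logarithmic Coordinates

Let $\lambda_1<\dots<\lambda_n$ be the distinct eigenvalues of $A$, let $\Pi_i$ be its spectral projections, and let $g_k=\nabla f(x_k)$.

**Algorithm 2.1 (Barzilai and Borwein Method)**

Given $x_0$ and $\alpha_0>0$, for $k=0,1,\dots$ and while $g_k\ne0$:

1. Set $x_{k+1}=x_k-g_k/\alpha_k$.
2. Set $\alpha_{k+1}=g_k^tAg_k/g_k^tg_k$.

Starting with an exact line search means taking $\alpha_0=\alpha_1$. Our point of departure is the shifted power relation of [10],

$$\Pi_ig_{k+1}=\frac{\alpha_k-\lambda_i}{\alpha_k}\,\Pi_ig_k .$$

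Call a sequence *full* if $\lambda_1<\alpha_0<\lambda_n$ and $\Pi_ig_k\ne0$ for all $i$ and $k$. A component that vanishes stays zero, and if only one component remains the method terminates within two steps. So every nonterminating sequence becomes full once we discard finitely many iterations and restrict $A$ to the surviving eigenspaces.

For a full sequence put

$$\nu_i=\frac{\lambda_i-\lambda_1}{\lambda_n-\lambda_1},\qquad \beta_k=\frac{\alpha_k-\lambda_1}{\lambda_n-\lambda_1},\qquad w_i^k=\omega\,\|\Pi_ig_k\|^2\prod_{h<k}\Big(\frac{\alpha_h}{\lambda_n-\lambda_1}\Big)^2,$$

where the constant $\omega$ makes $\max_iw_i^0=1$. Then $0<\beta_k<1$ and

$$w_i^{k+1}=(\beta_k-\nu_i)^2w_i^k,\qquad \beta_{k+1}=\frac{\sum_i\nu_iw_i^k}{\sum_iw_i^k}.\tag{2.1}$$

Conversely, every solution of (2.1) with positive weights and $0<\beta_0<1$ comes from a full sequence.

We call $d_i^k=-\log w_i^k$ the *depth* of index $i$ at time $k$. Logarithmic coordinates of this kind are used in [3] and [6]. Depths are nonnegative and nondecreasing in $k$. With $D_k=\min_id_i^k$, the inequalities $\lambda_1\le\alpha_h\le\lambda_n$ give, for each sequence,

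$$2E_k=D_k+O(k+1).\tag{2.2}$$

The indices $1$ and $n$ are the *ends*, and the others are *interior*. Define

$$a_k=d_1^k,\qquad b_k=d_n^k,\qquad c_k=\min_{1<i<n}d_i^k\quad(c_k=\infty\text{ if }n=2),$$

$$z_k=b_k-a_k,\qquad t_k=\log\frac{1-\beta_k}{\beta_k},\qquad \tau_k=\min(b_k,c_k)-\min(a_k,c_k).$$

Let $\gamma=\min_i(\nu_{i+1}-\nu_i)$, $\Gamma=\log(2n/\gamma)$ and $t^\pm=\max(\pm t,0)$. Except in estimates that involve $E_k$ or grow with $k$, the constants in $O(\cdot)$ depend only on $\nu_1,\dots,\nu_n$.

**Lemma 2.1** The iteration (2.1) has the following properties.

1. $z_{k+1}=z_k-2t_k$, $\ a_{k+1}=a_k+2t_k^++O(1)$ and $\ b_{k+1}=b_k+2t_k^-+O(1)$.
2. $|t_{k+1}-\tau_k|\le\Gamma$. The number $\tau_k$ lies between $0$ and $z_k$, and it equals $z_k$ if $c_k\ge\max(a_k,b_k)$.
3. If $|\beta_k-\nu_i|\le\gamma/2$, the step from $k$ to $k+1$ changes every depth other than $d_i$ by $O(1)$. The hypothesis holds for $i=1$ if $t_k\ge\Gamma$, and for $i=n$ if $t_k\le-\Gamma$. If it holds for an interior $i$, then $|t_k|\le\Gamma$.
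4. Let $i$ and $i'$ have the smallest and second smallest depths at time $k$, and suppose $G=d_{i'}^k-d_i^k\ge\Gamma$. Then $|\beta_{k+1}-\nu_i|\le\gamma/2$. Suppose also that all remaining depths are at least $d_{i'}^k+\Gamma$. Then $\beta_{k+1}-\nu_i$ has the sign of $\nu_{i'}-\nu_i$ and modulus $e^{-G+O(1)}$, so the step from $k+1$ to $k+2$ adds $2G+O(1)$ to $d_i$.

**Proof:** Claims 1 and 3 follow from (2.1) and $\beta_k=1/(1+e^{t_k})$. For claim 2, write

$$e^{t_{k+1}}=\frac{\sum_i(1-\nu_i)w_i^k}{\sum_i\nu_iw_i^k}.$$

The numerator is $e^{-\min(a_k,c_k)}$ times a number in $[\gamma,n]$. The denominator is $e^{-\min(b_k,c_k)}$ times such a number. The statements about $\tau_k$ follow from its definition. For claim 4, write

$$\beta_{k+1}-\nu_i=\frac{\sum_{h\ne i}(\nu_h-\nu_i)w_h^k}{\sum_hw_h^k}.$$

The denominator lies in $[w_i^k,nw_i^k]$, and the numerator has modulus at most $nw_{i'}^k$. Under the extra hypothesis, the term $h=i'$ has modulus at least $\gamma w_{i'}^k$, while the other terms total at most half of that. □

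The positive definite form $Q(z,t)=z^2-zt+2t^2$ satisfies

$$Q(z-2t,z)=2Q(z,t),\qquad Q(z,t)\ge\tfrac78z^2.\tag{2.3}$$

We use the norm $\sqrt Q$ on the plane and write $N_k=\sqrt{Q(z_k,t_k)}$.

The recurrence $y_{k+1}=y_k-2y_{k-1}$ has characteristic roots $\sqrt2\,e^{\pm i\theta}$, where $\cos\theta=1/\sqrt8$. The number $\theta/\pi$ is irrational, because $2\cos2\theta=-3/2$ is not an algebraic integer.

## Chapter 3. A Lower Bound for the Error

With two eigenvalues, $t_{k+1}=z_k$, and $N_k$ is multiplied by $\sqrt2$ at each step. Interior components can move $t_{k+1}$ towards zero, and this can make $N_{k+1}$ larger. Indeed, the constraints in claims 1 and 2 of Lemma 2.1 are satisfied by multiples of

$$(z,t):\quad(1,1)\to(-1,1)\to(-3,0)\to(-3,-3).$$

Repeating this pattern would give the order $\sqrt[3]3>\sqrt2$. The next lemma excludes it: an interior component that produces a gain is still present one step later, and it then prevents growth.

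**Lemma 3.1** There is a constant $K_0$, depending only on the $\nu_i$, such that every full sequence satisfies, for every $k$,

$$N_{k+1}\le\tfrac4{\sqrt7}N_k+K_0,$$

and at least one of the inequalities

$$N_{k+1}\le\sqrt2\,N_k+K_0,\qquad N_{k+2}\le\tfrac4{\sqrt7}N_k+K_0.\tag{3.1}$$

**Proof:** The reflection $\nu\mapsto1-\nu$ changes the signs of $z_k$ and $t_k$, so we may assume $z_k\ge0$. Put $z=z_{k+1}$ and $\tau=\tau_k\in[0,z_k]$. By Lemma 2.1 and (2.3),

$$N_{k+1}=\sqrt{Q(z,\tau)}+O(1),\qquad Q(z,z_k)=2N_k^2 .$$

Convexity in the second argument gives

$$Q(z,\tau)\le\max\{z^2,Q(z,z_k)\}\le\tfrac{16}7N_k^2,\tag{3.2}$$

which proves the first assertion. Next,

$$Q(z,\tau)-Q(z,z_k)=(z_k-\tau)(z-2\tau-2z_k).$$

So the first inequality in (3.1) holds unless $\tau<z_k$ and $z>2\tau+2z_k$. Assume both of these. Then $c_k<b_k$, $z>4\tau$, and $t_k=(z_k-z)/2<0$.

If $t_k\ge-\Gamma$, then $2z_k<z\le z_k+2\Gamma$. Hence $0\le z_k-\tau<2\Gamma$, and the first inequality in (3.1) holds after all.

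If $t_k<-\Gamma$, claim 3 of Lemma 2.1 gives $a_{k+1}=a_k+O(1)$ and $c_{k+1}=c_k+O(1)$. Since $b_{k+1}\ge b_k>c_k$, we get $\tau_{k+1}=\tau+O(1)$. Therefore

$$(z_{k+2},t_{k+2})=(z-2\tau,\tau)+O(1).$$

Finally, $Q(z-2\tau,\tau)=Q(z,\tau)-\tau(4z-6\tau)\le Q(z,\tau)$. By (3.2), the second inequality in (3.1) holds. □

We also need to know that neither end can become much deeper than the dominant component.

**Lemma 3.2** For every full sequence there is a constant $C$ such that $a_k$, $b_k$ and $N_k$ are at most $C(D_k+k)$ for all $k\ge1$.

**Proof:** Fix $k$ and put $y=\min(b_k,c_k)$. If $a_k\le y$, then $a_k=D_k$. Otherwise $y=D_k$. Since depths are nondecreasing, $\tau_{h-1}^+\le(y-a_{h-1})^+$ for $1\le h<k$. Thus

$$a_{h+1}\le a_h+2(y-a_{h-1})^++O(1),\qquad 1\le h<k.$$

Let $i\ge1$ be the first index with $a_i\ge y$. Then $a_i\le a_1+3y+O(1)$. The next step adds at most $2y+O(1)$, and each later step adds $O(1)$. So $a_k\le5D_k+a_1+O(k)$.

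The bound for $b_k$ is symmetric. The bound for $N_k$ follows from $|z_k|\le\max(a_k,b_k)$ and $|t_k|\le|z_{k-1}|+\Gamma$. □

**Theorem 3.1** Let $A$ be any SPD matrix, and let Algorithm 2.1 generate a nonterminating sequence from any $x_0$ and any $\alpha_0>0$. There are constants $C$ and $k_0$, depending on the sequence, such that

$$E_{k+j}\le C\,2^{j/2}E_k\qquad\text{for all }k\ge k_0,\ j\ge0.$$

In particular, $\|e_k\|\ge\exp(-C'2^{k/2})$ for some $C'$, and $\limsup E_k^{1/k}\le\sqrt2$.

**Proof:** We may assume that the sequence is full. The numbers $\tilde N_k=N_k+3K_0$ satisfy the inequalities of Lemma 3.1 without additive constants.

Starting at $k$, divide the iterations into blocks of length one or two according to (3.1). A block of length one multiplies $\tilde N$ by at most $\sqrt2$. A block of length two multiplies it by at most $4/\sqrt7<2$. If the last block is cut short, we use the first assertion of Lemma 3.1 for it. This gives

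$$\tilde N_{k+j}\le\sqrt{8/7}\;2^{j/2}\tilde N_k .$$

Now $D_{k+j}\le a_{k+j}\le a_k+\sum_{h<j}\big(2|t_{k+h}|+O(1)\big)$. Summing the geometric series and applying Lemma 3.2, we obtain

$$D_{k+j}\le C\,2^{j/2}(D_k+k),\qquad k\ge1,\ j\ge0.\tag{3.3}$$

The method converges R-linearly [4]. Precisely, $\limsup\|g_k\|^{1/k}\le(\lambda_n-\lambda_1)/(\lambda_n+\lambda_1)$ for every $\alpha_0>0$ [11, Theorem 1]. Hence $k=O(E_k)$, and the theorem follows from (2.2) and (3.3). □

## Chapter 4. The Case of Two Eigenvalues

We write $X_k\asymp Y_k$ if $X_k/Y_k$ lies between two positive constants for all large $k$. The recurrence used below, and the order $\sqrt2$ that it yields, are due to Barzilai and Borwein [1] and Dai [2].

**Theorem 4.1** Let $A$ have two distinct eigenvalues, and let the sequence be nonterminating. Either $\alpha_k=(\lambda_1+\lambda_2)/2$ for all $k\ge1$ and convergence is linear, or $E_k\asymp2^{k/2}$. In both cases, for every $p>1$, the ratio $\|e_{k+2}\|/\|e_k\|^p$ is unbounded along every arithmetic progression of indices $k$.

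**Proof:** Both components survive, so the sequence is full from time 1 on. Here $t_{k+1}=z_k$, so $N_{k+1}=\sqrt2N_k$. If $N_1=0$, then $\beta_k=1/2$ for $k\ge1$. The error then decreases by a fixed factor, and the assertions are clear.

Otherwise Lemma 3.2, (2.2) and Theorem 3.1 give $E_k\asymp2^{k/2}$. Moreover, $z_k=\varrho\,2^{k/2}\sin(k\theta+\theta_0)$ for some constants $\varrho$ and $\theta_0$. Since $\theta/\pi$ is irrational, every arithmetic progression has a subsequence along which $z_k=o(2^{k/2})$.

In one step, only one of the two depths increases by more than $O(1)$, and it increases by $2|t_k|+O(1)$. Hence

$$D_{k+1}-D_k\le\min(|z_k|,2|t_k|)+O(1),$$

and so $D_{k+2}-D_k\le3|z_k|+O(1)$. Along the subsequence, $E_{k+2}/E_k\to1$ and $pE_k-E_{k+2}\to\infty$. □

The (3,2)-step rate in [10, Theorem 5.1] requires $\|e_{k+2}\|/\|e_k\|^2$ to be bounded along a progression of difference 5. It therefore fails for every nonterminating sequence. The value $\sqrt[5]4$ in [10, Corollary 5.1] is a valid lower bound on the order in the superlinear case, but it is never the exact order for two eigenvalues. We shall see that it does occur as soon as there are three.

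## Chapter 5. Prescribed Convergence Curves

In this chapter $n\ge3$. Most of the time the interior components will be very deep, and the two ends will evolve as in Chapter 4.

Each interior component eventually catches up with the ends. We let it do so twice in succession. The first passage leaves the ends almost balanced, which delays convergence by a time of our choosing. The second passage produces a Rayleigh quotient so close to the interior eigenvalue that its component returns to a prescribed large depth.

### 5.1 Runs Governed by the Ends

Define $\zeta_{-1}=\zeta_0=1$ and $\zeta_{h+1}=\zeta_h-2\zeta_{h-1}$. These are odd integers, and

$$\zeta_h=\sqrt{8/7}\;2^{(h+1)/2}\sin((h+2)\theta).$$

Define model depths by $a_0^*=0$, $b_0^*=1$ and

$$a_{h+1}^*=a_h^*+2\zeta_{h-1}^+,\qquad b_{h+1}^*=b_h^*+2\zeta_{h-1}^- .$$

Then $b_h^*-a_h^*=\zeta_h$. Put $\eta_h=\min(a_h^*,b_h^*)$ and $Z_h=|\zeta_{h+1}|$.

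Call an integer $m\ge20$ *admissible* if $1<\zeta_{m+1}/\zeta_m<7/4$. This ratio equals $\frac12+\frac{\sqrt7}2\cot((m+2)\theta)$, and an irrational rotation visits each open arc with bounded gaps. So there is an absolute constant $\Delta$ such that any $\Delta$ consecutive integers from 20 on include an admissible one.

For admissible $m$, the number $\zeta_{m-1}=(\zeta_m-\zeta_{m+1})/2$ has the sign opposite to $\zeta_m$. Also,

$$1000\le\sqrt2\cdot2^{m/2}\le Z_m\le2\cdot2^{m/2},\qquad 0\le\eta_m\le2Z_m .\tag{5.1}$$

The bounds on $Z_m$ follow from $Q(\zeta_{m+1},\zeta_m)=2^{m+2}$. The bound on $\eta_m$ follows from

$$\eta_m\le\tfrac12+\sum_{h=-1}^{m-2}|\zeta_h|\le\tfrac12+2.6\cdot2^{m/2}.$$

We say that time $k$ is *ready* if $|t_k-z_k|\le3\Gamma$. Its *gap* is $|z_k|$ and its *level* is $\min(a_k,b_k)$. In the next lemma, time is counted from a ready time.

**Lemma 5.1** Let time 0 be ready, with level $H$ and with gap $S$ larger than a constant depending only on the $\nu_i$. Let $m$ be admissible, and suppose that

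$$2^m\le S,\qquad c_0\ge H+(\eta_m+Z_m/10)S .$$

Let $P$ be the end of smaller depth at time $m$, and let $P'$ be the other end. Put $L=d_P^m$ and $R=|z_m-2t_m|$. Then:

1. $L=H+\eta_mS+O(2^{m/2})$ and $R=Z_mS+O(2^{m/2})$. The index $P$ depends only on $m$ and the sign of $z_0$.
2. $d_{P'}^m\ge L+0.55R$, $\ d_P^{m+1}=L+O(1)$ and $\ d_{P'}^{m+1}=L+R+O(1)$.
3. Each step up to time $m+1$ changes the interior depths by $O(1)$.

These conclusions are unaffected if an interior depth is altered at time $m$.

**Proof:** By symmetry, take $z_0=S$. While the interior indices are deeper than both ends, $t_{h+1}=z_h+O(1)$. By (2.3), the norm of $(z_h,t_h)-S(\zeta_h,\zeta_{h-1})$ is then multiplied by $\sqrt2$ at each step, up to an added $O(1)$. So this norm is $O(2^{h/2})$. Claim 1 of Lemma 2.1 then gives

$$a_h=H+Sa_h^*+O(2^{h/2}),\qquad b_h=H+Sb_h^*+O(2^{h/2}).$$

Since $\zeta_{m-1}$ and $\zeta_m$ have opposite signs, the larger model depth at time $m-1$ belongs to the end with the smaller one at time $m$. Hence both model depths are at most $\eta_m$ before time $m$. By induction, the interior indices stay deeper than both ends through time $m-1$, and the estimates hold through time $m$. This proves claim 1.

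We have $|z_m|/R=|\zeta_m|/Z_m+O(1/S)$ and $|\zeta_m|/Z_m>4/7$. Also, $t_m$ and $z_m$ have opposite signs, so the step to time $m+1$ changes $d_P$ by $O(1)$. This proves claim 2.

Since $|\zeta_{h-1}|\ge1$, we have $|t_h|\ge S/2\ge\Gamma$ for $h\le m$, which proves claim 3. The quotient $\beta_{m+1}$ was never used, so the last assertion holds. □

### 5.2 The Construction

For admissible $m$ define

$$\delta_m=\frac7{5+4\eta_m+2Z_m},\qquad \sigma_m=\delta_mZ_m .$$

By (5.1), $\delta_m<0.004$ and $1/2\le\sigma_m\le7/2$.

A *schedule* consists of a number $\bar S_1>1$ and admissible integers $\ell_j,m_j$ for $j\ge1$. It determines

$$\bar R_j=Z_{\ell_j}\bar S_j,\qquad \bar S_{j+1}=\sigma_{m_j}\bar R_j,\qquad k_1=0,\qquad k_{j+1}=k_j+\ell_j+m_j+11 .$$

Thus $\bar R_j\ge1000\bar S_j$ and $\bar S_{j+1}\ge500\bar S_j$. We call the steps from $k_j$ to $k_{j+1}$ *cycle $j$*. We shall require

$$2^{(\ell_j+m_j)/2}\le\bar S_j^{1/4}\qquad\text{for all }j.\tag{5.2}$$

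The proof below is a multiple shooting argument. It uses the Poincaré–Miranda theorem [9]: a continuous map from a box in $\mathbb R^p$ to $\mathbb R^p$ has a zero if, for each $i$, its $i$th component has one sign on one of the two faces normal to the $i$th axis and the opposite sign on the other.

**Lemma 5.2** There is a number $S_*$, depending only on the $\nu_i$, with the following property. For every schedule satisfying (5.2) and $\bar S_1\ge S_*$, there is a full sequence with $\alpha_0=\alpha_1$ such that

$$\bar R_j/2\le D_k\le35\bar R_j\qquad\text{whenever}\quad k_j+\ell_j+6\le k\le k_{j+1}.$$

**Proof:** We first choose a large constant $K\ge1$ in terms of the $\nu_i$, and then choose $S_*$ large in terms of $K$ and the $\nu_i$. The constants in $O(\cdot)$ do not depend on $K$, on $j$, or on the schedule.

*Step 1: a modified iteration.* Let $q=n-2$, and let $I(1),I(2),\dots$ run through the interior indices with period $q$. Introduce parameters

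$$s_j\in[-1,1],\qquad u_j\in\big[\eta_{\ell_j}\bar S_j+\bar R_j/8,\ \ \eta_{\ell_j}\bar S_j+\bar R_j/2\big].$$

Start from $a_0=0$, $b_0=\bar S_1$ and $d_{I(j)}^0=u_j$ for $j\le q$, with $\beta_0=\beta_1$. Follow (2.1), except that in cycle $j$ the depth of $I(j)$ is overwritten twice.

- At time $k_j+\ell_j$ it is replaced by $L+r$, where
$$r=\tfrac14(1+\delta_{m_j})R+Ks_j ,$$
and $L,R$ are the quantities of Lemma 5.1 for the run of length $\ell_j$ from time $k_j$.
- At time $k_{j+1}-1$ it is replaced by $u_{j+q}$.

Each replacement is made before the next quotient is computed from these weights. Lemma 2.1 still describes every quotient and every update that is not overwritten.

We claim that, for all parameter values, the following hold.

(a) Time $k_j$ is ready. Its gap $S_j$ satisfies $|S_j/\bar S_j-1|\le10^{-3}$, and its level is at most $10\bar S_j$.

(b) For $j\le h<j+q$, the depth of $I(h)$ at time $k_j$ lies in $[u_h,\,u_h+2\bar S_j]$.

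For $j=1$ these follow from the initial data and claim 2 of Lemma 2.1. Assume them for $j$, and omit the subscript $j$ from $\ell,m,s,I,S,\bar S,\bar R$.

The interior indices other than $I$ have depth at least $\bar R_{j+1}/8\ge125\bar S_{j+1}$. The depths in the two tables below, apart from those containing $u_{j+q}$, will be at most $12\bar S_{j+1}$. So these other indices are much deeper than $P$, $P'$ and $I$ whenever we use claim 4 of Lemma 2.1.

*Step 2: the first passage.* By (a), (b) and (5.1), Lemma 5.1 applies to the run of length $\ell$ from $k_j$. Indeed, $u_j$ exceeds $\eta_\ell\bar S$ by at least $0.125\bar R$, and the lemma needs less than $0.113\bar R$. Its first claim gives

$$R=Z_\ell S+O(2^{\ell/2}),\qquad \big|L+r-\eta_\ell\bar S-\bar R/4\big|\le\bar R/50 .\tag{5.3}$$

By (5.2), $4r-R=\delta_mR+4Ks\ge2\bar S^{3/4}$. Also $R/4<r<0.26R$.

Table 5.1 gives the subsequent depths. Columns 0 and 1 come from Lemma 5.1. In each of columns 0 to 4, the three entries differ pairwise by much more than $\Gamma$. Hence claims 3 and 4 of Lemma 2.1 determine column $h+2$ from columns $h$ and $h+1$.

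| time | 0 | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|---|
| $P$ | $0$ | $0$ | $2r$ | $4r$ | $4r$ | $4r$ | $4r$ |
| $P'$ | $\ge0.55R$ | $R$ | $R$ | $R$ | $R$ | $R$ | $R$ |
| $I$ | $r$ | $r$ | $r$ | $r$ | $3r$ | $2R+r$ | $4R-5r$ |

**Table 5.1** Depths minus $L$, up to $O(1)$. Time is counted from $k_j+\ell$.

With time counted as in the table, $\beta_5$ is within $\gamma/2$ of $\nu_I$, so $|t_5|\le\Gamma$. At time 5 all interior indices are deeper than both ends, so $|t_6-z_5|\le\Gamma$. Since $z_6=z_5-2t_5$, time 6 is ready. Its level and gap are

$$H'=L+R+O(1),\qquad S'=\delta_mR+4Ks+O(1).$$

The definition of $\delta_m$ says that $(7-5\delta_m)/4=\delta_m(\eta_m+Z_m/2)$. So at time 6 the depth of $I$ exceeds $H'$ by

$$3R-5r+O(1)=(\eta_m+Z_m/2)S'-Ks(5+4\eta_m+2Z_m)+O(2^{m/2}).\tag{5.4}$$

*Step 3: the second passage.* We have $S'\ge\bar S^{3/4}\ge2^m$. By (5.4), Lemma 5.1 applies to the run of length $m$ from time $k_j+\ell+6$. From now on $P$ and $P'$ refer to this run. Write $L',R'$ for its values of $L,R$, and write $L'+r'$ for the depth of $I$ at its last time. Lemma 5.1 and (5.4) give

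$$R'=\sigma_mR+O(K2^{m/2}),\qquad 2r'-R'=-2Ks(5+4\eta_m+2Z_m)+O(2^{m/2}).\tag{5.5}$$

In particular, $r'/R'$ is as close to $1/2$ as we wish when $S_*$ is large.

Table 5.2 follows from Lemma 2.1 as before, with one difference. In column 2 the ends may be balanced, so there we use only the first part of claim 4. It shows that $\beta_3$ is within $\gamma/2$ of $\nu_I$. This suffices, because the depth of $I$ is overwritten at time 4.

| time | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| $P$ | $0$ | $0$ | $2r'$ | $4r'$ | $4r'$ | $4r'$ |
| $P'$ | $\ge0.55R'$ | $R'$ | $R'$ | $R'$ | $R'$ | $R'$ |
| $I$ | $r'$ | $r'$ | $r'$ | $r'$ | $u_{j+q}-L'$ | $u_{j+q}-L'+2(R'-r')$ |

**Table 5.2** Depths minus $L'$, up to $O(1)$. Time is counted from $k_{j+1}-5$.

The argument of Step 2 shows that time $k_{j+1}$ is ready. Its gap is $4r'-R'+O(1)$. So (5.2), (5.3) and (5.5) give

$$\frac{S_{j+1}}{\bar S_{j+1}}=\frac{S_j}{\bar S_j}+O\big(K\bar S_j^{-3/4}\big).$$

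These errors sum to $O(KS_*^{-3/4})$ over all cycles, which is below $10^{-3}$ for large $S_*$.

During the cycle the level rises by $\eta_\ell S+R+\eta_mS'+R'+O(\bar S^{1/4})$. By (5.1) and $\sigma_m\ge1/2$, this is at most $(4+2+2+1+0.1)\bar S_{j+1}$. So the new level is at most $10\bar S_{j+1}$, and (a) holds for $j+1$. These estimates also justify the bound $12\bar S_{j+1}$ asserted in Step 1.

The depth of $I$ now exceeds $u_{j+q}$ by $2(R'-r')+O(1)\le2\bar S_{j+1}$. Every quotient used in the cycle was within $\gamma/2$ of $0$, $1$ or $\nu_I$. So each other interior depth increased by only $O(\ell+m)$. This proves (b) for $j+1$ and completes the induction.

*Step 4: removing the modifications.* Define two mismatches for cycle $j$. Let $\Phi_j$ be the depth of $I$ at time $k_j+\ell$ before it is overwritten, minus $L+r$. With $k=k_{j+1}-2$, let

$$\Psi_j=\beta_k-\nu_I-\big(e^{-u_{j+q}}/w_I^k\big)^{1/2}.$$

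If $\Phi_j=\Psi_j=0$, both replacements in cycle $j$ agree with (2.1).

All weights in the modified iteration are positive. The indices $P$ and $P'$ of each run are determined by the schedule alone. Thus $\Phi_j$ and $\Psi_j$ are continuous functions of finitely many parameters.

Before the first replacement, the depth of $I$ lies in $[u_j,u_j+3\bar S]$. By (5.3), $\Phi_j<0$ when $u_j$ is at the lower end of its interval, and $\Phi_j>0$ when it is at the upper end.

Next let $s_j=\pm1$. For $K$ large, (5.5) shows that the ends in column 2 of Table 5.2 differ in depth by at least $\Gamma$. The end of smaller depth is $P$ if $s_j=1$, and $P'$ if $s_j=-1$. The two ends lie on opposite sides of $\nu_I$. By claim 4 of Lemma 2.1, $\beta_k-\nu_I$ has opposite signs in the two cases, and in both cases

$$-\log\big((\beta_k-\nu_I)^2w_I^k\big)\le L'+2R'\le12\bar S_{j+1}<u_{j+q}.$$

So $\Psi_j$ has the sign of $\beta_k-\nu_I$. It therefore has opposite signs on the faces $s_j=1$ and $s_j=-1$.

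Fix $J$, and fix the parameters of index greater than $J$ arbitrarily. The Poincaré–Miranda theorem gives values of $u_j,s_j$ for $j\le J$ at which $\Phi_j=\Psi_j=0$ for all $j\le J$. Let $J\to\infty$ and pass to a subsequence along which every parameter converges. By continuity, all mismatches vanish at the limit.

The resulting sequence solves (2.1) with positive weights and $\beta_0=\beta_1$, so it is full. At time $k_j+\ell_j+6$ we have $D_k=L+R+O(1)\ge\bar R_j/2$. At time $k_{j+1}$ we have $D_k\le10\bar S_{j+1}\le35\bar R_j$. Since $D_k$ is nondecreasing, the lemma follows. □

### 5.3 The Attainable Curves

Theorem 3.1 says that $E_k$ grows, up to a constant, by at most $\sqrt2$ per step. The next theorem realizes any increasing curve with this property, provided that the curve and its ratio to the limiting growth both keep changing at a modest pace.

**Theorem 5.1** There is an absolute constant $\varepsilon>0$ for which the following holds. Let $A$ be any SPD matrix with at least three distinct eigenvalues. Let $\{\varphi_k\}$ be a positive sequence such that, for every large $k$,

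$$\varphi_k\le\varphi_{k+1}\le\sqrt2\,\varphi_k,\tag{5.6}$$

and some integer $T$ with $1\le T\le\varepsilon\log\varphi_k$ satisfies

$$2\varphi_k\le\varphi_{k+T}\le\tfrac12\,2^{T/2}\varphi_k .\tag{5.7}$$

Then there is an $x_0$ for which Algorithm 2.1, started with an exact line search, keeps every component $\Pi_ig_k$ nonzero and satisfies $E_k\asymp\varphi_k$.

**Proof:** Put $B=2^{(33+\Delta)/2}$, $p=\lceil\log_2(4B^2)\rceil$ and $\varepsilon=1/(20p)$.

The hypotheses imply $\varphi_k\to\infty$. By (5.6), shifting the index changes $\varphi_k$ by a bounded factor. So we may assume that the hypotheses hold for all $k\ge0$ and that $\varphi_0$ is as large as we need.

Apply (5.7) $p$ times in succession. The total advance $T'$ satisfies $T'\le p\varepsilon(\log\varphi_k+T'/2)$, so $T'\le0.1\log\varphi_k$. With (5.6), this gives

$$2^p\varphi_k\le\varphi_{k+T}\le2^{T/2-p}\varphi_k\qquad\text{for all integers }T\ge0.1\log\varphi_k .\tag{5.8}$$

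We build a schedule with $\bar S_1=\varphi_0$ and

$$\bar S_j\le\varphi_{k_j}\le B\bar S_j .\tag{5.9}$$

Suppose (5.9) holds for $j$. Let $\ell_j$ be the least admissible $\ell$ with $\varphi_{k_j+\ell}\le2^{\ell/2}\varphi_{k_j}/B$. It exists by (5.8). The smallest admissible integer fails this test, because it is below $20+\Delta$. So some admissible integer in $[\ell_j-\Delta,\ell_j)$ fails it. Using (5.1), we get

$$\bar R_j/B^2\le\varphi_{k_j+\ell_j}\le\bar R_j .\tag{5.10}$$

Let $m_j$ be the least admissible integer for which $\varphi_{k_{j+1}}\ge4\bar R_j$. Either $m_j<20+\Delta$, or an admissible integer in $[m_j-\Delta,m_j)$ fails this test. In both cases (5.6) gives $\varphi_{k_{j+1}}\le2^{(31+\Delta)/2}\bar R_j$. Since $\bar R_j/2\le\bar S_{j+1}\le4\bar R_j$, (5.9) holds for $j+1$.

By (5.8), (5.9) and (5.10),

$$\ell_j\le20+\Delta+0.1\log(B\bar S_j),\qquad m_j\le20+\Delta+0.1\log\bar R_j .$$

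Since $\bar R_j\le2^{1+\ell_j/2}\bar S_j$, the sum $\ell_j+m_j$ is at most $0.21\log\bar S_j$ plus an absolute constant. So (5.2) holds when $\varphi_0$ is large. It also follows that $k_{j+1}=O(\log^2\bar S_j)$.

Take the sequence given by Lemma 5.2. For $k_j+\ell_j+6\le k\le k_{j+1}$, both $D_k$ and $\varphi_k$ are within constant factors of $\bar R_j$.

For $k=k_j+h$ with $0\le h\le\ell_j+6$, the inequalities (5.6), (5.9) and (5.10) give $\varphi_k\asymp2^{h/2}\bar S_j$. For $j\ge2$, Lemma 5.2 gives $D_{k_j}\le70\bar S_j$ and $D_{k_j+\ell_j+6}\ge\bar R_j/2$. Apply (3.3) from $k_j$ to $k$, and again from $k$ to $k_j+\ell_j+6$. We obtain $D_k+k\asymp2^{h/2}\bar S_j$.

Since $k=o(\varphi_k)$, it follows that $D_k\asymp\varphi_k$. By (2.2), $E_k\asymp\varphi_k$. □

**Corollary 5.1** Let $A$ be any SPD matrix with at least three distinct eigenvalues. Let $1<\rho<\sqrt2$, and let $\mu$ exceed a suitable absolute constant. Each of the rates

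$$E_k\asymp\exp(\mu\sqrt k),\qquad E_k\asymp\rho^k,\qquad E_k\asymp2^{k/2}k^{-\mu}$$

is attained by a sequence that starts with an exact line search and keeps all components nonzero. The set of R-orders of the nonterminating sequences for $A$ is exactly $[1,\sqrt2]$.

**Proof:** All three curves satisfy (5.6) for large $k$. Take $T=\lfloor\varepsilon\log\varphi_k\rfloor$, which tends to infinity. Then (5.7) is clear for $\rho^k$.

For the first curve, $\varphi_{k+T}/\varphi_k\to\exp(\varepsilon\mu^2/2)$. For the third, $2^{T/2}\varphi_k/\varphi_{k+T}\to(1+\frac\varepsilon2\log2)^\mu$. Both limits exceed 2 when $\mu$ is large, and in each case the other half of (5.7) is clear.

The three curves have R-orders $1$, $\rho$ and $\sqrt2$. Orders above $\sqrt2$ are excluded by Theorem 3.1, and orders below 1 by convergence. □

The first of these sequences converges superlinearly, and it satisfies $\|e_k\|\ge\exp(-C\exp(\mu\sqrt k))$. Therefore, for every matrix covered by Gu's theorem [6, Theorem 1], the term $\sqrt k$ in his estimate cannot be replaced by a function of larger order.

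## Chapter 6. Concluding Remarks

Additional eigenvalues never raise the R-order of a nonterminating sequence above the two-dimensional value $\sqrt2$. The bound $E_k=O(2^{k/2})$ is attained on every matrix with at least two distinct eigenvalues, by starting with two components. With all components present, it is attained up to a power of $k$.

Once there are three distinct eigenvalues, the set of attainable orders does not depend on their number, their clustering or the condition number. This includes the matrices of [7], which have open sets of starting points with only linear convergence. Any general explanation of the trends observed in [10, Chapter 6] must therefore concern typical starting points or finitely many iterations.

The results carry over to the second steplength of Barzilai and Borwein, $\alpha_{k+1}=g_k^tA^2g_k/g_k^tAg_k$, with $\alpha_0=\alpha_1$ in place of the exact line search. For that choice the vectors $A^{1/2}g_k$ are the gradients of a sequence generated by Algorithm 2.1.

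Three questions remain. We have not determined the R-order for almost every starting point. We do not know whether four or more eigenvalues permit arbitrarily slow superlinear convergence, which Gu's theorem excludes for three unequally spaced ones. Finally, our constants depend on the gaps in the spectrum, so Theorem 3.1 does not cover operators on Hilbert space.
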